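# Relaxed Non-Anticipativity Constraints in Dantzig-Wolfe Decomposition for Monotone Two-Stage Stochastic Mixed-Integer Programs: A Characterization and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Dantzig-Wolfe (DW) decomposition for two-stage stochastic mixed-integer programs (SMIPs) with monotone recourse, non-anticipativity constraints (NACs) can be turned into inequalities or dropped. Elderhorst et al. (2026) proved that this preserves the DW bound if the convex hull of the first-stage region is a hyper-rectangle. We consider bounded SMIPs with finitely many scenarios and relatively complete recourse. We give necessary and sufficient conditions on the first-stage region under which a given relaxation preserves the bound for all monotone recourse functions. For a full-dimensional binary or continuous region and NACs of type ≤, the condition is that every variable has a positive coefficient in exactly one inequality of the facet description $Dx\le d$. For every region, we also characterize the worst-case loss, relative to the savings that the DW bound predicts over a reference cost. With packing constraints and non-increasing recourse, relaxing the NACs at most doubles the predicted savings over not investing. If at most $k$ out of $n>k$ binary investments may be made, the exact worst-case factor is $2-1/k$.

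**Key words:** stochastic programming, Dantzig-Wolfe decomposition, monotonicity, non-anticipativity, convex envelopes.

## 1 Introduction

In capacity planning, network design, and disaster preparation, investments are made before demand or damage is observed, and a larger investment never raises the later operating cost. Such problems lead to *monotone* two-stage stochastic mixed-integer programs (SMIPs). A standard lower bound for an SMIP gives each scenario its own copy of the first-stage decision, convexifies each scenario problem, and ties the copies together with non-anticipativity constraints (NACs). It is computed by dual decomposition (Carøe and Schultz, 1999) or by Dantzig-Wolfe (DW) decomposition.

Under monotonicity, the NACs need not be equalities. Singh et al. (2009) use inequalities in capacity planning. Elderhorst et al. (2026) allow a different relaxation for every scenario and component, including removal of the NAC, and report large reductions in computation time. The relaxed NACs preserve the optimal value of the SMIP, but they may weaken the DW bound. Theorem 1 of Elderhorst et al. shows that nothing is lost if the convex hull of the first-stage region is a hyper-rectangle. Their Proposition 8 shows that a single budget constraint can cause a loss. These results leave open which other regions are safe, and how large the loss can be.

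We answer both questions for bounded SMIPs with finitely many scenarios and relatively complete recourse. The idea is to regard a convex combination of columns as a random first-stage decision. The relaxed NACs let the master problem move the *mean* of this decision in the monotone directions, whereas monotonicity only justifies moving each *realization*. The worst-case loss is determined by the difference between these two operations.

Our contributions are as follows.

- We characterize when a relaxation of the NACs preserves the DW bound for all monotone recourse functions (Theorem 1). The result covers mixed-integer regions of any dimension and all four types of NACs. The full-dimensional regions on which *every* relaxation is safe are described by incidence matrices of forests, subject to an integrality condition (Corollary 2). Hyper-rectangles are the case in which the forest is a matching.
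- For every region and relaxation, we identify the best constant in a bound on the loss relative to the savings predicted by the DW bound (Theorem 2).
- For packing regions and non-increasing recourse, this constant is at most 1. For binary packing regions with all NACs of type ≤, it is either 0 or at least 1/2 (Theorem 3). For a cardinality budget, we compute it exactly, also when NACs are dropped (Theorem 4).

Several other lines of work are related. Relaxing NACs restricts their multipliers, so we are asking when these restrictions are always deep dual-optimal in the sense of Ben Amor et al. (2006) and Gschwind and Irnich (2016). Kothari et al. (2026) relax NACs by aggregation and recover the DW bound adaptively. Cifuentes et al. (2024) compare Lagrangian bounds with the integer optimum for packing and covering problems, while we compare two DW bounds with each other.

Some of our ingredients are known from other settings. Moving realizations is a monotone coupling as in Strassen (1965), and Yang and Yang (2026) relate such couplings to affine value functions. The sign pattern in our characterization is that of Leontief substitution systems (Veinott, 1968). Directions that leave a lattice polytope through a single facet occur as the column vectors of Bruns and Gubeladze (1999). One of our conditions for dropping NACs is the projected faces property of Margot (1994), whose connection with affinely varying fibers is due to Conforti and Pashkovich (2016). We prove the facts about these notions that we need.

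Section 2 contains the characterization and the general bound. Section 3 treats packing and budget constraints, and Section 4 concludes. Proofs are given in the appendix.

## 2 Relaxed NACs for General First-Stage Regions

Let $N=\{1,\dots,n\}$ index the first-stage variables. We consider the SMIP

$$\min_{x\in\mathcal X}\Big\{c^\top x+\sum_{s\in S}p_sv_s(x)\Big\},\qquad \mathcal X=\{x\in\mathbb Z_+^{n^{\rm I}}\times\mathbb R_+^{n-n^{\rm I}}:Ax\ge b\},$$

where the $p_s$ are scenario probabilities. The second-stage value $v_s(x)$ is the minimum of $q_s^\top y$ over the non-negative mixed-integer vectors $y$ with $W_sy\ge h_s-T_sx$. All data are real. Let $\mathcal F_s$ be the set of feasible pairs $(x,y)$ with $x\in\mathcal X$, and let $P=\operatorname{conv}(\mathcal X)$. The following assumption holds throughout.

**Assumption 1.** *The set $S$ is finite, and $\mathcal X$ is non-empty and bounded. For every $s\in S$, the function $v_s$ is finite on $\mathcal X$ and $\mathcal F_s$ is bounded.*

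Thus $\mathcal X$ and $\mathcal F_s$ are finite unions of polytopes, and their convex hulls are polytopes.

### 2.1 Monotone SMIPs and Lossless Relaxations

We use the operator notation of Elderhorst et al. (2026). For $\bowtie\ \in\{\le,\ge,=,\square\}^N$, we write $x\bowtie x'$ if $x_i\bowtie_i x_i'$ for all $i$, where $\square$ imposes no condition. This relation is reflexive and transitive. A function $v$ is *$\bowtie$-monotone* if $v(a)\ge v(a')$ for all $a,a'\in\mathcal X$ with $a\bowtie a'$. Each scenario $s$ uses an operator vector $\bowtie_s$ for which $v_s$ is $\bowtie_s$-monotone.

A *mixture* $\mu$ consists of finitely many points $a^j\in\mathcal X$ with weights $\lambda_j>0$ that sum to one. We write $\bar\mu=\sum_j\lambda_ja^j$ and $\mathbb E_\mu v=\sum_j\lambda_jv(a^j)$. With all columns present, the master problem approximates $v_s$ at $x\in P$ by

$$\bar v_s(x,\bowtie_s)=\min\{q_s^\top y:(x',y)\in\operatorname{conv}(\mathcal F_s),\ x'\bowtie_s x\}=\min_\mu\{\mathbb E_\mu v_s:\bar\mu\bowtie_s x\}.\tag{1}$$

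For equality NACs, this is the convex envelope $\operatorname{co}v_s$, which is polyhedral and hence continuous on $P$. The traditional and the relaxed DW bounds are

$$z_{\rm DW}=\min_{x\in P}\Big\{c^\top x+\sum_{s}p_s\operatorname{co}v_s(x)\Big\},\qquad z_{\rm R}=\min_{x\in P}\Big\{c^\top x+\sum_{s}p_s\bar v_s(x,\bowtie_s)\Big\},$$

and $z_{\rm R}\le z_{\rm DW}$.

**Definition 1.** *The vector $\bowtie$ is* lossless *on $\mathcal X$ if $\bar v(x,\bowtie)=\operatorname{co}v(x)$ for all $x\in P$ and every $\bowtie$-monotone second-stage value function $v$.*

If every $\bowtie_s$ is lossless, then $z_{\rm R}=z_{\rm DW}$. Theorem 1 of Elderhorst et al. (2026) says that every $\bowtie$ is lossless when $P$ is a hyper-rectangle.

Fix $\bowtie$. We call a pair $(\mu,x)$ *admissible* if $x\in P$ and $\bar\mu\bowtie x$. The means that can be reached by moving each point of $\mu$ separately form the polytope

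$$U(\mu)=\sum_j\lambda_j\operatorname{conv}\{a'\in\mathcal X:a^j\bowtie a'\}.$$

For $w\in\mathbb R^n$ and $a\in\mathcal X$, define

$$u_w(a)=\max\{w^\top a':a'\in\mathcal X,\ a\bowtie a'\},\qquad M(w)=\max_{x\in P}w^\top x,\qquad \Gamma_w(\mu,x)=w^\top x-\mathbb E_\mu u_w .$$

The maximum of $w^\top x'$ over $x'\in U(\mu)$ is $\mathbb E_\mu u_w$. Hence $x\notin U(\mu)$ if and only if $\Gamma_w(\mu,x)>0$ for some $w$. Proposition 1 shows that points of $U(\mu)$ cause no loss, and that every other admissible point causes a loss in some SMIP.

**Proposition 1.**

1. *If $v$ is a $\bowtie$-monotone value function and $x\in U(\mu)$, then $\operatorname{co}v(x)\le\mathbb E_\mu v$.*
2. *Let $(\mu,x)$ be admissible and $w\in\mathbb R^n$. There is a single-scenario SMIP on $\mathcal X$ with $c=-w$, binary second-stage variables, and a $\bowtie$-monotone value function $v\le M(w)$, such that $z_{\rm DW}=0$ and $z_{\rm R}\le-\Gamma_w(\mu,x)$.*

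### 2.2 Characterization of Lossless Relaxations

Let $J=\{i\in N:\ \bowtie_i\ \ne\square\}$ be the set of components whose NAC is not dropped. A subscript $J$ denotes projection onto these components, so $P_J=\operatorname{conv}(\mathcal X_J)$. Let $L$ be the linear space parallel to the affine hull of $P_J$, and let

$$\mathcal C=\{g\in L:0\bowtie_i g_i\text{ for all }i\in J\}.$$

This is a pointed polyhedral cone. Let $G$ contain one generator of each of its extreme rays, with $G=\emptyset$ if $\mathcal C=\{0\}$.

A facet of $P_J$ with inequality $\alpha^\top\xi\le\beta$ *blocks* a non-zero $g\in L$ if $\alpha^\top g>0$. This does not depend on the inequality chosen for the facet. Since $P_J$ is bounded, at least one facet blocks $g$. The longest step from $\xi\in P_J$ in direction $g$ is

$$\sigma_g(\xi)=\max\{t\ge0:\xi+tg\in P_J\}=\min_{\text{facets blocking }g}\frac{\beta-\alpha^\top\xi}{\alpha^\top g}.\tag{2}$$

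**Theorem 1.** *Under Assumption 1, the following statements are equivalent for every $\mathcal X$ and $\bowtie$.*

*(a) The vector $\bowtie$ is lossless on $\mathcal X$.*

*(b) We have $z_{\rm R}=z_{\rm DW}$ for every SMIP on $\mathcal X$ in which all scenarios use $\bowtie$.*

*(c) We have $x\in U(\mu)$ for every admissible pair $(\mu,x)$.*

*(d) The following four conditions hold.*

- *(C1) Every $g\in G$ is blocked by exactly one facet of $P_J$.*
- *(C2) For all $g\in G$ and $\xi\in\mathcal X_J$, we have $\xi+\sigma_g(\xi)g\in\mathcal X_J$.*
- *(C3) The projection of every face of $P$ is a face of $P_J$.*
- *(C4) For all $\xi\in\mathcal X_J$, we have $\{x\in P:x_J=\xi\}=\operatorname{conv}\{a\in\mathcal X:a_J=\xi\}$.*

*Conditions (C3) and (C4) hold automatically if no NAC is dropped. Conditions (C2) and (C4) hold automatically if the variables in $J$ are binary, or if all first-stage variables are continuous.*

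Losslessness concerns all monotone recourse functions at once. If (d) fails, some SMIP on $\mathcal X$ has $z_{\rm R}<z_{\rm DW}$, although a particular instance may have no gap.

In the most common case, Theorem 1 is a sign test that can be carried out for each variable separately. Let $e_i$ denote the $i$-th unit vector.

**Corollary 1.** *Let $P=\{x:Dx\le d\}$ be full-dimensional, with one row per facet. Suppose that the first-stage variables are all binary or all continuous, and that no NAC is dropped. Then $\bowtie$ is lossless if and only if column $i$ of $D$ has exactly one positive entry whenever $\bowtie_i$ is $\le$, and exactly one negative entry whenever $\bowtie_i$ is $\ge$.*

For instance, the loss in Proposition 8 of Elderhorst et al. (2026) occurs because $x_1$ has a positive coefficient in the two facet inequalities $x_1\le1$ and $x_1+x_2+x_3\le2$.

Next, we determine all full-dimensional regions on which the conclusion of their Theorem 1 holds for every $\bowtie$. Recall that the incidence matrix of a directed graph has a row for each node and a column for each arc, with entries $+1$ and $-1$ at the two ends of the arc.

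**Corollary 2.** *Let $P$ be full-dimensional. Every $\bowtie\ \in\{\le,\ge,=,\square\}^N$ is lossless on $\mathcal X$ if and only if both of the following hold.*

1. *We can write $P=\{x:H\Lambda x\le d\}$, where $H$ is the incidence matrix of a directed forest with $n$ arcs and $\Lambda$ is a diagonal matrix with positive diagonal.*
2. *For all $a\in\mathcal X$ and $i\in N$, both endpoints of the segment $P\cap(a+\mathbb Re_i)$ belong to $\mathcal X$.*

*The second condition is automatic if the variables are all binary or all continuous.*

A matching gives a hyper-rectangle. The second condition then holds because the bounds on integer variables are integers. After deleting fixed variables, we thus recover the theorem of Elderhorst et al. A star gives a budget simplex $\{x\ge0:\gamma^\top x\le\beta\}$ with $\gamma>0$, and a path gives a chain $\{\beta\ge x_1\ge\dots\ge x_n\ge0\}$.

Many more regions are safe when the recourse is non-increasing. The following test does not require the facets of $P$.

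**Corollary 3.** *Let $\mathcal X=\{x\in\mathbb Z_+^{n^{\rm I}}\times\mathbb R_+^{n-n^{\rm I}}:Bx\le f\}$ with $P$ full-dimensional. Suppose that every column of $B$ has exactly one positive entry. For each integer variable, suppose that this entry equals 1 and lies in a row that has integer data and involves only integer variables. Then $(\le)_{i\in N}$ is lossless on $\mathcal X$.*

Corollary 3 allows any number of covering constraints, since these have no positive entries. One example is a first stage with binary opening decisions $o_i$, continuous capacities $0\le x_i\le\gamma_io_i$, and arbitrary covering constraints on $o$ and $x$, provided that $P$ is full-dimensional.

**Example 1.** The continuous triangle $\{x\in\mathbb R^2_+:x_1+2x_2\le2\}$ satisfies Corollary 2. Its integer points have the same convex hull, but $(\le,\le)$ is not lossless on them, because (C2) fails at $(1,0)$ in direction $e_2$. So losslessness is not determined by $P$ alone.

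**Example 2.** On $\{x\in\{0,1\}^3:x_1+x_2+x_3\ge1\}$, the vector $(\le,\le,\le)$ is lossless by Corollary 3. The vector $(\le,\le,\square)$ is not, because the edge between $e_1$ and $e_2$ projects onto a diagonal of the unit square, contrary to (C3). So dropping a NAC can weaken the bound on a region where inequality NACs never do.

### 2.3 The Worst-Case Loss

Adding a constant to the costs changes the ratio $z_{\rm DW}/z_{\rm R}$, so we measure both bounds from a reference cost. Fix $x^0\in P$ and let

$$z^0=c^\top x^0+\sum_sp_s\sup_{a\in\mathcal X}v_s(a).$$

Then $z^0\ge z_{\rm DW}$. If $x^0=0\in\mathcal X$ and the recourse is non-increasing, $z^0$ is the cost of not investing. Define

$$\delta(\bowtie,x^0)=\inf\big\{\delta\ge0:\ x\in U(\mu)+\delta\,(P-x^0)\text{ for all admissible }(\mu,x)\big\},\tag{3}$$

with $\inf\emptyset=\infty$. This number does not depend on the costs or the scenarios. By comparing support functions, $\delta\ge 0$ is feasible in (3) if and only if

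$$\Gamma_w(\mu,x)\le\delta\,\big(M(w)-w^\top x^0\big)\quad\text{for all }w\in\mathbb R^n\text{ and all admissible }(\mu,x).\tag{4}$$

Since $M(w)\ge w^\top x^0$, every finite $\delta\ge\delta(\bowtie,x^0)$ is feasible. In particular, by Theorem 1, $\delta(\bowtie,x^0)=0$ if and only if $\bowtie$ is lossless.

**Theorem 2.** *Let Assumption 1 hold and let $x^0\in P$.*

1. *For every SMIP on $\mathcal X$ with $\delta:=\max_s\delta(\bowtie_s,x^0)<\infty$,*
$$z_{\rm DW}-z_{\rm R}\le\delta\,(z^0-z_{\rm DW}).\tag{5}$$
2. *For every $\bowtie$ and every $\delta'$ with $0\le\delta'<\delta(\bowtie,x^0)$, there is a single-scenario SMIP on $\mathcal X$ that uses $\bowtie$ and satisfies $z_{\rm DW}-z_{\rm R}>\delta'(z^0-z_{\rm DW})$.*

Inequality (5) is equivalent to $z^0-z_{\rm R}\le(1+\delta)(z^0-z_{\rm DW})$. Hence $1+\delta(\bowtie,x^0)$ is the exact worst-case factor by which the relaxation $\bowtie$ inflates the savings predicted by the DW bound.

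## 3 Case Study: Packing and Budget Constraints

We call $\mathcal X$ a *packing region* if it consists of the non-negative mixed-integer solutions of $Bx\le f$ with $B\ge0$. In this section, all operator vectors lie in $\{\le,\square\}^N$ and $x^0=0$. We write $\delta(\bowtie)=\delta(\bowtie,0)$ and note that $z^0=\sum_sp_sv_s(0)$.

### 3.1 General Packing Regions

**Theorem 3.** *Let $\mathcal X$ be a packing region and $\bowtie\ \in\{\le,\square\}^N$.*

1. *We have $\delta(\bowtie)\le1$. Hence $z^0-z_{\rm R}\le2(z^0-z_{\rm DW})$ for every SMIP on $\mathcal X$ with operators in $\{\le,\square\}$.*
2. *Suppose that $\mathcal X\subseteq\{0,1\}^n$ contains all unit vectors and that $\bowtie$ is $(\le)_{i\in N}$. If there is a partition of $N$ such that $\mathcal X$ consists of all binary vectors with at most one 1 in each part, then $\delta(\bowtie)=0$. Otherwise, $\delta(\bowtie)\ge1/2$.*
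3. *The SMIP in Theorem 2(2) can be replaced by one with $c=0$ and $n+1$ scenarios. One scenario uses $\bowtie$, and each other scenario has a linear non-increasing value function of a single variable.*

The value $1/2$ is attained by Theorem 4 below with $k=2$. The next example attains the value 1.

**Example 3.** Let $\mathcal X=\{x\in\{0,1\}^5:x_1+x_2+x_3\le2,\ x_1+x_4+x_5\le2\}$ and $c=0$. Take two equally likely scenarios with NACs of type ≤ and value functions

$$v_1(x)=1-x_1,\qquad v_2(x)=1-\max\{x_2x_3,\,x_4x_5\}.$$

Then $z^0=1$. Since $v_2(x)\ge x_1$ on $\mathcal X$, with equality at $e_1$, we have $z_{\rm DW}=1/2$. The point $x=(1,\frac12,\frac12,\frac12,\frac12)$ lies in $P$, as the midpoint of $(1,1,0,1,0)$ and $(1,0,1,0,1)$. It dominates the midpoint of $e_2+e_3$ and $e_4+e_5$, and $v_2$ vanishes at both of these points. Hence $z_{\rm R}=0$, and (5) holds with equality for $\delta=1$. The example also shows that $z_{\rm DW}$ is not bounded by any multiple of $z_{\rm R}$, even for non-negative costs.

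### 3.2 A Cardinality Budget

Now suppose that at most $k$ of $n$ binary investments may be made. The budget is part of $\mathcal X$, so it is also imposed in the pricing problems. We write $r^+=\max\{r,0\}$.

**Theorem 4.** *Let $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i\le k\}$ for an integer $k$ with $1\le k<n$. Let $\bowtie$ equal $\le$ in $m\ge1$ components and $\square$ in the others, and let $m_t=\min\{m,k,n-t\}$. Then*

$$\delta(\bowtie)=\max_{t\in\{1,\dots,k\}}\frac{(k-t)\,(t+m_t-k)^+}{t\,m_t}.\tag{6}$$

*In particular, $\delta(\bowtie)=1-1/k$ if $m\ge k$, and*

$$\delta(\bowtie)\le\frac{m}{(\sqrt k+\sqrt{k-m})^2}\le\frac mk\qquad\text{if }m\le k.$$

With all NACs of type ≤, the worst-case factor is therefore $2-1/k$. The right-hand side of (6) is non-decreasing in $m$. If the scenarios retain different sets of NACs, (5) thus holds with the constant for the largest set. The loss is small when every scenario retains few NACs compared with the budget.

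The resilience model of Elderhorst et al. (2026) has a first stage of this form, with $n=13$ candidate nodes and $k=5$ adapters in its base case. A scenario needs NACs only for the candidate nodes that it disconnects from the substation. Table 1 evaluates (6) for these parameters. By Theorem 3(3), the constants remain sharp without first-stage costs. They are worst cases over all monotone recourse functions, and the loss for the data of that study may be smaller.

| Largest number $m$ of NACs in a scenario | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Best constant $\delta$ in (5) | 0 | 1/8 | 2/9 | 3/8 | 4/5 |

Table 1: Worst-case loss for $n=13$ and $k=5$.

## 4 Conclusion

For bounded two-stage SMIPs with finitely many scenarios and relatively complete recourse, we have characterized the first-stage regions on which relaxed NACs preserve the DW bound for all monotone recourse functions. We have also identified the worst-case loss on all other regions. For non-increasing recourse and inequality NACs, full-dimensional covering regions cause no loss, while packing constraints can inflate the predicted savings by a factor of up to two.

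These results concern the bound at the root node. They do not determine the number of column generation iterations or the size of the branch-and-bound tree. The trade-off between these quantities and the strength of the bound, as well as multistage versions of Theorems 1 and 2, are left for future research.

## Appendix: Proofs

**Proof of Proposition 1.** By definition, $x\in U(\mu)$ means that

$$x=\sum_{j,l}\lambda_j\nu_{jl}\,a^{jl},\qquad a^{jl}\in\mathcal X,\quad a^j\bowtie a^{jl},\quad \nu_{jl}>0,\quad\sum_l\nu_{jl}=1.\tag{7}$$

Since $v(a^{jl})\le v(a^j)$, we get $\operatorname{co}v(x)\le\sum_{j,l}\lambda_j\nu_{jl}v(a^{jl})\le\mathbb E_\mu v$. This proves part 1.

For part 2, let $a^1,\dots,a^r$ be the points of $\mu$, and let $R$ be the diameter of $\mathcal X$ in the maximum norm. For $a\in\mathcal X$, let $v(a)$ be the minimum of $M(w)y_0+\sum_{j=1}^ru_w(a^j)y_j$ over binary $y_0,\dots,y_r$ that sum to one and satisfy, for all $j\ge1$ and $i\in N$,

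$$a_i\ge a_i^j-R(1-y_j)\ \text{ if }\bowtie_i\ \in\{\le,=\},\qquad a_i\le a_i^j+R(1-y_j)\ \text{ if }\bowtie_i\ \in\{\ge,=\}.$$

The choice $y_0=1$ is always feasible, so Assumption 1 holds, and

$$v(a)=\min\big(\{M(w)\}\cup\{u_w(a^j):a^j\bowtie a\}\big).$$

By transitivity, $v$ is $\bowtie$-monotone. By the definition of $u_w$, we have $w^\top a\le v(a)\le M(w)$ on $\mathcal X$. Thus $\operatorname{co}v(x')-w^\top x'$ is non-negative on $P$ and vanishes at a maximizer of $w^\top a$ over $\mathcal X$. This gives $z_{\rm DW}=0$. Finally, $v(a^j)\le u_w(a^j)$ and $(\mu,x)$ is admissible, so $z_{\rm R}\le-w^\top x+\mathbb E_\mu v\le-\Gamma_w(\mu,x)$. ∎

The sufficiency proofs use the following lemma. In it, mixtures, blocking facets, and $\sigma_g$ are defined with respect to $Y$ and $Q$.

**Lemma 1.** *Let $Q=\operatorname{conv}(Y)$ be a polytope and $\psi:Y\to\mathbb R$. Suppose that $\Psi(\xi)=\min\{\mathbb E_\mu\psi:\bar\mu=\xi\}$ is attained and continuous on $Q$. Let $G'$ be a finite set of non-zero vectors parallel to the affine hull of $Q$. Suppose that each $g\in G'$ is blocked by exactly one facet of $Q$, and that*

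$$\xi+\sigma_g(\xi)g\in Y\quad\text{and}\quad\psi(\xi+\sigma_g(\xi)g)\le\psi(\xi)\qquad\text{for all }\xi\in Y.$$

*Then $\Psi(\xi')\le\Psi(\xi)$ for all $\xi,\xi'\in Q$ with $\xi'-\xi\in\operatorname{cone}(G')$.*

**Proof.** Fix $g\in G'$. By (2), $\sigma_g$ is affine, and so is the map $\rho(\xi)=\xi+\sigma_g(\xi)g$. Apply $\rho$ to every point of an optimal mixture for $\Psi(\xi)$. The result is a mixture on $Y$ with mean $\rho(\xi)$ and no larger cost. Hence $\Psi(\rho(\xi))\le\Psi(\xi)$. Since $\Psi$ is convex,

$$\Psi(\xi+tg)\le\Psi(\xi)\qquad\text{whenever }t\ge0\text{ and }\xi,\ \xi+tg\in Q.\tag{8}$$

Now let $\xi'-\xi=\sum_{g\in G'}t_gg$ with $t_g\ge0$, and suppose first that $\xi$ and $\xi'$ lie in the relative interior of $Q$. Move from $\xi$ to $\xi'$ in $r$ rounds, where each round takes the steps $(t_g/r)g$, $g\in G'$, one after another. All intermediate points lie in the affine hull of $Q$, within distance $\sum_gt_g\|g\|/r$ of the segment $[\xi,\xi']$. This segment is a compact subset of the relative interior, so for large $r$ all intermediate points lie in $Q$. Applying (8) to each step gives $\Psi(\xi')\le\Psi(\xi)$.

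For general $\xi$ and $\xi'$, take a relative interior point $\xi^0$ and apply the previous case to $(1-\varepsilon)\xi+\varepsilon\xi^0$ and $(1-\varepsilon)\xi'+\varepsilon\xi^0$. The claim follows by continuity as $\varepsilon\downarrow0$. ∎

**Proof of Theorem 1.** The implication (a) ⇒ (b) is immediate. If (c) fails, then $\Gamma_w(\mu,x)>0$ for some $w$ and some admissible pair, so (b) fails by Proposition 1(2). It remains to prove (c) ⇒ (d), (d) ⇒ (a), and the final claims.

*(c) implies (d).* Let $(\mu,x)$ be admissible. By (c), $x$ has a representation (7), and therefore

$$x_J-\bar\mu_J=\sum_{j,l}\lambda_j\nu_{jl}\,(a^{jl}_J-a^j_J),\qquad\text{where }a^{jl}_J-a^j_J\in\mathcal C\text{ for all }j,l.\tag{9}$$

First, fix $g\in G$ and any mixture $\mu$. Choose $x\in P$ with $x_J=\bar\mu_J+\sigma_g(\bar\mu_J)g$. This pair is admissible, and the left-hand side of (9) lies on the extreme ray of $\mathcal C$ generated by $g$. Hence every term lies on that ray. That is, $a^{jl}_J=a^j_J+t_{jl}g$ with $0\le t_{jl}\le\sigma_g(a_J^j)$, and

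$$\sigma_g(\bar\mu_J)=\sum_{j,l}\lambda_j\nu_{jl}t_{jl}\le\sum_j\lambda_j\sigma_g(a^j_J).\tag{10}$$

If $\mu$ consists of one point $a^1$, then (10) forces $t_{1l}=\sigma_g(a^1_J)$ for every $l$. Thus $a_J^1+\sigma_g(a_J^1)g=a^{1l}_J\in\mathcal X_J$, which proves (C2).

Suppose that two distinct facets of $P_J$ block $g$. By (2), $\sigma_g$ vanishes on both. Their vertices belong to $\mathcal X_J$, so there is a mixture $\mu$ whose points project onto exactly these vertices. Any face of $P_J$ that contains $\bar\mu_J$ contains both facets, and so equals $P_J$. Hence $\bar\mu_J$ is a relative interior point and $\sigma_g(\bar\mu_J)>0$. But the right-hand side of (10) is zero. This contradiction proves (C1).

Second, consider a mixture $\mu$ and a point $x\in P$ with $x_J=\bar\mu_J$. This pair is admissible. Since $\mathcal C$ is pointed, (9) gives

$$a^{jl}_J=a^j_J\qquad\text{for all }j,l.\tag{11}$$

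For one-point mixtures, (7) and (11) prove (C4).

To prove (C3), let $F$ be a non-empty face of $P$, and choose $x\in F$ with $x_J$ in the relative interior of $F_J$. Let $\Phi$ be the face of $P_J$ that has $x_J$ in its relative interior. Then $F_J\subseteq\Phi$. Moreover, $x_J$ is a convex combination of all vertices of $\Phi$ with positive weights. Lifting these vertices to $\mathcal X$ gives a mixture $\mu$ with $\bar\mu_J=x_J$. All points $a^{jl}$ in (7) lie in $F$, because $F$ is a face containing $x$. By (11), $F_J$ contains every vertex of $\Phi$. Hence $F_J=\Phi$.

*(d) implies (a).* Let $v$ be a $\bowtie$-monotone value function. Two points of $\mathcal X$ with the same projection are related by $\bowtie$ in both directions. Therefore $v(a)=\psi(a_J)$ for a function $\psi$ on $\mathcal X_J$, and $\psi(\xi')\le\psi(\xi)$ whenever $\xi,\xi'\in\mathcal X_J$ and $\xi'-\xi\in\mathcal C$. The envelope of $\psi$ is

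$$\Psi(\xi)=\min\{\operatorname{co}v(x):x\in P,\ x_J=\xi\},$$

which is polyhedral and attained by a mixture. By (C1) and (C2), Lemma 1 applies with $Y=\mathcal X_J$ and $G'=G$. So for every admissible pair $(\mu,x)$,

$$\Psi(x_J)\le\Psi(\bar\mu_J)\le\mathbb E_\mu v.\tag{12}$$

We next show that $\operatorname{co}v(x)\le\Psi(x_J)$. Let $P(\xi)=\{x'\in P:x'_J=\xi\}$. For $w\in\mathbb R^n$, the function $\varphi_w(\xi)=\max\{w^\top x':x'\in P(\xi)\}$ is concave on $P_J$. Choose an affine function $\ell\ge\varphi_w$ that agrees with $\varphi_w$ at a relative interior point of $P_J$. The inequality $w^\top x'\le\ell(x'_J)$ is valid for $P$, and the face it defines projects onto $\{\xi\in P_J:\varphi_w(\xi)=\ell(\xi)\}$. By (C3), this set is a face of $P_J$. It contains a relative interior point, so it equals $P_J$. Thus every $\varphi_w$ is affine.

Write $x_J=\sum_j\theta_j\xi^j$ as a convex combination of points $\xi^j\in\mathcal X_J$ with $\sum_j\theta_j\psi(\xi^j)=\Psi(x_J)$. Since every $\varphi_w$ is affine, the polytopes $P(x_J)$ and $\sum_j\theta_jP(\xi^j)$ have the same support function and are equal. So $x=\sum_j\theta_jx^j$ with $x^j\in P(\xi^j)$. By (C4), $x^j$ is a convex combination of points of $\mathcal X$ at which $v$ equals $\psi(\xi^j)$. Hence $\operatorname{co}v(x)\le\Psi(x_J)$.

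Combining this with (12) and minimizing over $\mu$ gives $\operatorname{co}v(x)\le\bar v(x,\bowtie)$. The reverse inequality follows from (1).

*The final claims.* If $J=N$, then (C3) and (C4) are trivial. If all variables are continuous, then $\mathcal X=P$, and (C2) and (C4) are trivial.

Suppose that the variables in $J$ are binary, and let $\xi\in\mathcal X_J$. Then $P(\xi)$ is a face of $P$, so its vertices lie in $\mathcal X$. This gives (C4). Similarly, $\Phi=P_J\cap(\xi+\mathcal C)$ is a face of $P_J$, because each condition $\xi_i\bowtie_i\xi_i'$ either holds for all $\xi_i'\in[0,1]$ or fixes $\xi'_i$ at 0 or at 1. For $g\in G$, the ray $\xi+\mathbb R_+g$ is a face of $\xi+\mathcal C$. Its intersection with $\Phi$ is therefore a face of $\Phi$, and hence of $P_J$. This intersection is the segment $[\xi,\xi+\sigma_g(\xi)g]$. Its endpoints are thus vertices of $P_J$ and lie in $\mathcal X_J$, which gives (C2). ∎

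**Proof of Corollary 1.** Here $J=N$ and $L=\mathbb R^n$. So $G$ consists of $e_i$ for the components with operator $\le$ and $-e_i$ for those with operator $\ge$. By Theorem 1, losslessness is equivalent to (C1), which is the stated sign condition. ∎

**Proof of Corollary 2.** Suppose that every $\bowtie$ is lossless, and write $P=\{x:Dx\le d\}$ with one row per facet. Apply Theorem 1 to $(\le)_{i\in N}$ and $(\ge)_{i\in N}$. Condition (C2) for these two vectors is the second condition of the corollary, which is therefore automatic in the binary and continuous cases. By (C1), every column of $D$ has exactly one positive and one negative entry.

Since $P$ is bounded, $Dg\le0$ implies $g=0$. Thus $D$ has linearly independent columns and, by Stiemke's theorem of the alternative, $\eta^\top D=0$ for some vector $\eta$ with positive entries. Multiply each inequality by the corresponding entry of $\eta$. Each column now sums to zero, so it is a positive multiple of the incidence vector of an arc. These vectors are linearly independent, so the arcs form a forest.

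Conversely, suppose that both conditions hold. Every facet is induced by a row of $H\Lambda x\le d$, so each of $\pm e_i$ is blocked by exactly one facet. Given $\bowtie$, let $G'$ contain $e_i$ if $\bowtie_i\ \in\{\le,\square\}$ and $-e_i$ if $\bowtie_i\ \in\{\ge,\square\}$. For a $\bowtie$-monotone $v$, Lemma 1 applies with $Y=\mathcal X$ and $\psi=v$. It gives $\operatorname{co}v(x)\le\operatorname{co}v(\bar\mu)\le\mathbb E_\mu v$ for every admissible pair. Hence $\bowtie$ is lossless. ∎

**Proof of Corollary 3.** Fix $i\in N$. Let $r$ be the row with $B_{ri}>0$, and let $\ell(x)=(f-Bx)_r/B_{ri}$. For $a\in\mathcal X$, we have $\ell(a)\ge0$, and $\ell(a)$ is an integer if $x_i$ is an integer variable. No other row has a positive entry in column $i$, so $a+\ell(a)e_i\in\mathcal X$.

Since $\ell$ is affine, $x+\ell(x)e_i\in P$ for all $x\in P$, and row $r$ excludes a longer step. Thus $\sigma_{e_i}=\ell$, which gives (C2). Every facet that blocks $e_i$ lies in the hyperplane $\{\ell=0\}$, so there is only one, which gives (C1). No NAC is dropped, so the claim follows from Theorem 1. ∎

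**Proof of Theorem 2.** For part 1, let $\hat x$ attain $z_{\rm R}$, and let $\mu_s$ attain $\bar v_s(\hat x,\bowtie_s)$ in (1). The number $\delta$ is feasible in (3) for every $\bowtie_s$. Hence $\hat x=x'_s+\delta(x_s''-x^0)$ for some $x'_s\in U(\mu_s)$ and $x''_s\in P$, where $U$ is taken with respect to $\bowtie_s$. The point

$$\tilde x=\frac{\hat x+\delta x^0}{1+\delta}=\frac{x_s'+\delta x_s''}{1+\delta}$$

lies in $P$ and does not depend on $s$. By convexity and Proposition 1(1),

$$(1+\delta)\operatorname{co}v_s(\tilde x)\le\operatorname{co}v_s(x_s')+\delta\operatorname{co}v_s(x''_s)\le\bar v_s(\hat x,\bowtie_s)+\delta\sup_{a\in\mathcal X}v_s(a).$$

Multiply by $p_s$, sum over $s$, and add $(1+\delta)c^\top\tilde x=c^\top\hat x+\delta c^\top x^0$. This gives $(1+\delta)z_{\rm DW}\le z_{\rm R}+\delta z^0$, which is (5).

For part 2, $\delta'$ violates (4) for some $w$ and some admissible $(\mu,x)$. The SMIP of Proposition 1(2) has $z_{\rm DW}=0$ and $z^0\le M(w)-w^\top x^0$. Therefore

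$$z_{\rm DW}-z_{\rm R}\ge\Gamma_w(\mu,x)>\delta'\big(M(w)-w^\top x^0\big)\ge\delta'(z^0-z_{\rm DW}).\qquad∎$$

Below, $\mathbf 1_T$ is the indicator vector of $T\subseteq N$, and $x(T)=\sum_{i\in T}x_i$.

**Proof of Theorem 3.** *Part 1.* Setting any given components to zero maps $\mathcal X$ into $\mathcal X$, and hence $P$ into $P$. So $x\in P$ and $0\le x'\le x$ imply $x'\in P$. For $a\in\mathcal X$, let $a^\circ\in\mathcal X$ be obtained by setting the components outside $J$ to zero. For $a'\in\mathcal X$, we have $a\bowtie a'$ if and only if $a^\circ\le a'$.

Let $(\mu,x)$ be admissible, and put $x^\circ=\sum_j\lambda_j(a^j)^\circ$. Then $x^\circ\in U(\mu)$ and $0\le x^\circ\le x$. Thus $x=x^\circ+(x-x^\circ)\in U(\mu)+P$, and $\delta(\bowtie)\le1$. The bound on $z^0-z_{\rm R}$ follows from Theorem 2.

*Part 2.* If the partition exists, then $\bowtie$ is lossless by Corollary 3. Suppose that it does not exist. Call $T\subseteq N$ infeasible if $\mathbf 1_T\notin\mathcal X$. Every minimal infeasible set has at least two elements. Since $M(e_i)=1$, it suffices by (4) to find an admissible pair with $\Gamma_{e_i}(\mu,x)\ge1/2$ for some $i$.

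Suppose that some minimal infeasible set $T$ has $r\ge3$ elements. Fix $i\in T$, and let $I=T\setminus\{i\}$ and $\theta=(r-2)/(r-1)$. The point $x=e_i+\theta\mathbf 1_I$ lies in $P$, as the average of $\mathbf 1_{T\setminus\{j\}}$ over $j\in I$. Let $\mu$ put weight $\theta$ on $\mathbf 1_I$ and weight $1-\theta$ on 0. This pair is admissible, $u_{e_i}(\mathbf 1_I)=0$, and $u_{e_i}(0)=1$. Hence $\Gamma_{e_i}(\mu,x)=\theta\ge1/2$.

Otherwise, the minimal infeasible sets are the edges of a graph on $N$, and $\mathcal X$ consists of its stable sets. This graph is not a disjoint union of cliques, so some node $i$ has two distinct non-adjacent neighbors $j$ and $l$. The point $x=\frac12e_i+\frac12(e_j+e_l)$ lies in $P$. Let $\mu$ put equal weights on $e_j$ and $e_l$. This pair is admissible and $u_{e_i}(e_j)=u_{e_i}(e_l)=0$, so $\Gamma_{e_i}(\mu,x)=1/2$.

*Part 3.* Split $w=w^+-w^-$ into its positive and negative parts. Take a point of $\mathcal X$ that attains $u_{w^+}(a)$, and lower its component $i$ to $a_i^\circ$ whenever $w_i<0$. The new point lies in $\mathcal X$ and dominates $a^\circ$, so $u_w(a)\ge u_{w^+}(a)-(w^-)^\top a^\circ$. Since $x^\circ\le x$, every admissible pair satisfies

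$$\Gamma_w(\mu,x)\le\Gamma_{w^+}(\mu,x).\tag{13}$$

Also, $M(w)=M(w^+)$. Thus we may take $w\ge0$ in the proof of Theorem 2(2). Let $v$ be the value function constructed there.

Now set $c=0$ and take $n+1$ equally likely scenarios, with value functions $(n+1)v$ and

$$v_i(x)=\min\{-(n+1)w_iy:0\le y\le x_i\},\qquad i\in N.$$

Scenario $i$ uses $\le$ in component $i$, and $\le$ or $\square$ in each other component. Both $\bar v_i$ and $\operatorname{co}v_i$ equal $-(n+1)w_ix_i$ on $P$, and $v_i(0)=0$. Hence $z^0$, $z_{\rm DW}$, and $z_{\rm R}$ are unchanged. ∎

**Proof of Theorem 4.** By (13) and $M(w)=M(w^+)$, it suffices to consider $w\ge0$ in (4). For $a\in\mathcal X$, let $I(a)=\{i\in J:a_i=1\}$. The value $u_w(a)$ is attained by adding to $I(a)$ the $k-|I(a)|$ indices outside $I(a)$ with the largest weights.

Write $w=\sum_l\theta_l\mathbf 1_{T_l}$, where $\theta_l>0$ and the $T_l$ are upper level sets of $w$. The same choice of indices is optimal for every $\mathbf 1_{T_l}$, so $u_w=\sum_l\theta_lu_{\mathbf 1_{T_l}}$. Since $M(w)=u_w(0)$, both sides of (4) decompose in this way. It therefore suffices to consider $w=\mathbf 1_T$ with $t=|T|\ge1$. In this case,

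$$M(w)=\min\{t,k\},\qquad u_w(a)=\min\{t,\,k-r(a)\},\qquad\text{where }r(a)=|I(a)\setminus T|.$$

*Upper bound.* For an admissible pair $(\mu,x)$, we have

$$\mathbb E_\mu r\le x(J\setminus T)\le k-x(T).$$

If $t\ge k$, then $u_w=k-r$, and so $\Gamma_w(\mu,x)\le0$.

Let $t<k$, and put $\kappa=(t+m_t-k)^+/m_t\in[0,1]$. We have $0\le r(a)\le m_t$. The concave function $r\mapsto\min\{t,k-r\}$ equals $t$ at $r=0$ and $t-\kappa m_t$ at $r=m_t$. Hence $u_w(a)\ge t-\kappa r(a)$. Using $\kappa\le1$ and $x(T)\le t$, we obtain

$$\Gamma_w(\mu,x)\le x(T)-t+\kappa\big(k-x(T)\big)\le\kappa(k-t).$$

Dividing by $M(w)=t$ shows that $\delta(\bowtie)$ is at most the right-hand side of (6).

*Lower bound.* Only values $t<k$ with $\kappa>0$ give positive terms in (6). For such $t$, choose $I\subseteq J$ with $|I|=m_t$, and then $T\subseteq N\setminus I$ with $|T|=t$. This is possible because $m_t\le m$ and $m_t\le n-t$. Let $\theta=(k-t)/m_t\in(0,1)$. The point $x=\mathbf 1_T+\theta\mathbf 1_I$ lies in $P=\{x\in[0,1]^n:x(N)\le k\}$. Let $\mu$ put weight $\theta$ on $\mathbf 1_I$ and weight $1-\theta$ on 0. This pair is admissible, and for $w=\mathbf 1_T$,

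$$\Gamma_w(\mu,x)=t-\theta(k-m_t)-(1-\theta)t=\kappa(k-t).$$

This proves (6).

*Special cases.* The $t$-th term of (6) equals $\frac{k-t}{t}\big(1-\frac{k-t}{m_t}\big)^+$, which is non-decreasing in $m_t$. Since $m_t\le k$, the term is at most $(k-t)/k\le1-1/k$. If $m\ge k$, then $m_1=k$, and $t=1$ attains this value.

If $m\le k$, we use $m_t\le m$ and the inequality of arithmetic and geometric means to bound the term by

$$\frac1m\Big(2k-m-t-\frac{k(k-m)}t\Big)^+\le\frac{(\sqrt k-\sqrt{k-m})^2}{m}=\frac{m}{(\sqrt k+\sqrt{k-m})^2}\le\frac mk.\qquad∎$$
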